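# Local Optima in Linear Mixed Models with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear mixed models (LMMs) are fitted by local methods, and their likelihood can have several maxima. Existing theory mostly describes the global maximizer or one well-chosen root, so it need not apply to the fit that software returns. This paper bounds the error of all stationary points at once, with no assumption on the design. Consider $N$ observations, a diagonal random effect covariance with $q$ variance components, and a parameter range polynomial in $N$. If $q=o(\log N)$, every stationary point of the restricted likelihood is within total Kullback–Leibler divergence $N^{o(1)}$ of the truth. The bound is polylogarithmic for fixed $q$, and the stationary point is unique once the Fisher information exceeds it. The result is sharp in three respects. Local maxima with divergence of order $N$ occur when $q$ is of order $\log N$, when the covariance is an unrestricted $2\times2$ matrix, and when the ordinary likelihood replaces the restricted one. A log determinant adjustment removes these maxima on every design. We also bound the error of the fixed points of $\ell_0$ regularized coordinate descent under eigenvalue and leverage conditions.

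## 1 Introduction

Likelihood methods for linear mixed models (LMMs) go back to Hartley and Rao (1967) and, in their restricted (REML) form, to Patterson and Thompson (1971). Outside balanced designs the estimates rarely have a closed form. They are computed by iterative algorithms, whose convergence theory promises a stationary point (see, e.g., Zhou et al., 2019). Since the likelihood can have several local maxima (Gross et al., 2012; Henn and Hodges, 2014), a basic question is how far from the truth such a point can be.

The question is pressing in recent work on subset selection. For clusters $i=1,\dots,m$, Thompson et al. (2025) consider the model

$$
y_i=X_i(\beta+u_i)+\varepsilon_i,\qquad u_i\sim\mathrm N(0,\sigma^2\Gamma),\qquad\varepsilon_i\sim\mathrm N(0,\sigma^2I).\tag{1.1}
$$

They take $\Gamma=\operatorname{diag}(\gamma)$ for speed and select among thousands of predictors by $\ell_0$ regularization. They prove that the objective values and active sets of their coordinate descent converge. They also bound the Kullback–Leibler (KL) divergence of a global minimizer. These results concern different points, because both the regularizer and the likelihood are nonconvex. The second source of nonconvexity remains even when the right predictors have been found.

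Earlier treatments of this nonconvexity are of two kinds: (i) asymptotic results for a distinguished solution, and (ii) studies of the likelihood surface. Results of the first kind show that some root of the likelihood equations is consistent (Miller, 1977; Cressie and Lahiri, 1993; Jiang, 1996), or that a global or sieve maximizer is (Jiang, 1997). Among the second kind, Gross et al. (2012) count the complex roots in one-way layouts. Closest to our aim, Zwiernik et al. (2017) show for linear covariance models that the likelihood is concave on a region containing the truth, the global maximizer, and a least squares starting value. Their result requires independent copies of the response vector, more numerous than its dimension, whereas an LMM generally supplies one copy. Table 1 compares these guarantees.

| | Solutions covered | Arbitrary design | Finite sample | No replication |
|---|---|:-:|:-:|:-:|
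| Miller (1977); Jiang (1996) | Some root | ✗ | ✗ | ✓ |
| Jiang (1997) | Global or sieve optimum | ✗ | ✗ | ✓ |
| Zwiernik et al. (2017) | Those in a concave region | ✓ | ✓ | ✗ |
| Thompson et al. (2025) | Global optimum | ✓ | ✓ | ✓ |
| Theorems 1 and 3 | All stationary points | ✓ | ✓ | ✓ |

*Table 1: Scope of guarantees for likelihood estimation in LMMs.*

A separate literature shows that all stationary points of certain nonconvex losses are accurate (Loh and Wainwright, 2015; Mei et al., 2018). We borrow its device of testing the gradient against the direction of the truth. Its assumptions, restricted strong convexity or uniform concentration of the gradient, are unavailable for general LMMs. At a poor parameter value, one cluster can carry nearly all of the gradient.

We determine when the stationary points can be trusted without such assumptions. Our main result is that REML with a diagonal covariance has no bad stationary point on any design, provided the number of variance components is $o(\log N)$. Counterexamples show that each of the three qualifiers is needed. In particular, the diagonal structure adopted for speed in (1.1) also protects the optimizer, and one free correlation is enough to lose that protection. We then show that a log determinant adjustment restores the guarantee in all three cases. Finally, we return to the $\ell_0$ regularized problem.

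Section 2 sets out the model and an inequality for the score. Section 3 gives the main guarantee and the counterexamples. Section 4 studies the adjusted likelihood, Section 5 treats subset selection, and Section 6 concludes. Proofs are in the appendices.

## 2 Likelihood Framework

### 2.1 Objective Function

Stack the $N\ge2$ responses into one vector and suppose that

$$
y\sim\mathrm N(X\beta,V),\qquad V=\sigma^2W,\qquad W=I+\mathcal Z(\Gamma).\tag{2.1}
$$

Here $\Gamma$ is a $q\times q$ positive semidefinite matrix with $q\ge1$, constrained to be diagonal, block diagonal, or neither. The map $\mathcal Z$ is linear and preserves positive semidefiniteness. Model (1.1) has $\mathcal Z(\Gamma)=\operatorname{bdiag}(X_i\Gamma X_i^\top)$, and nested, crossed, and kernel random effects also fit (2.1). The design $(X,\mathcal Z)$ is deterministic.

The mean and covariance are linear in $\theta=(\beta,\sigma^2,\sigma^2\Gamma)$. Up to constants, the negative log-likelihood is

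$$
l(\theta)=\log\det V+(y-X\beta)^\top V^{-1}(y-X\beta).
$$

Like Thompson et al. (2025), we place a box on the variances. Define

$$
\mathcal C=\{\theta:\sigma^2>0,\ 0\preceq\Gamma\preceq\bar\gamma I\},\qquad\kappa=\|I+\mathcal Z(\bar\gamma I)\|_2.
$$

The set $\mathcal C$ is a convex cone, and we assume it contains the true parameter $\theta^0$. Only $\log\kappa$ enters our bounds, so the box can be very wide.

A point $\theta\in\mathcal C$ is *stationary* if $\langle\nabla l(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\mathcal C$. The definition covers local minimizers, saddle points, and Karush–Kuhn–Tucker points on the boundary. It is unchanged by passing to the coordinates $(\beta,\sigma^2,\Gamma)$ or profiling out $\sigma^2$.

We write $\operatorname{KL}(\theta)$ for the divergence $\operatorname{KL}[\mathrm N(X\beta^0,V_0)\parallel\mathrm N(X\beta,V)]$, where $V_0$ is the true covariance. This is a total over the sample. An efficient estimator in a regular model makes it comparable to the number of parameters, while a fixed error per observation makes it of order $N$. The symbols $C$ and $c$ denote positive universal constants that may change between lines, and $\lesssim$ hides such a constant.

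### 2.2 Score Inequality

Define

$$
z=V_0^{-1/2}(y-X\beta^0),\qquad w=V_0^{-1/2}X(\beta^0-\beta),\qquad A=V_0^{1/2}V^{-1}V_0^{1/2},
$$

so that $z\sim\mathrm N(0,I)$. A large eigenvalue of $A$ marks a direction in which $\theta$ understates the variance. We apply the functions

$$
\phi(a)=\frac{2(a-1)^2}{a+2},\qquad\psi(a)=\frac{a(a-1)^2}{a+2}
$$

to $A$ through its eigenvalues $a_j$, and we measure error by $D(\theta)=w^\top Aw+\operatorname{tr}\phi(A)$.

This quantity controls the divergence $2\operatorname{KL}(\theta)=w^\top Aw+\sum_j(a_j-1-\log a_j)$. Indeed, $a-1-\log a\lesssim\phi(a)$ for $a\ge1/2$, while $\phi(a)\ge1/5$ for $a\le1/2$. Also, $I\preceq W\preceq\kappa I$ on $\mathcal C$, so the condition number of $A$ is at most $\kappa^2$ there. Hence

$$
\operatorname{KL}(\theta)\lesssim D(\theta)\log(e+\|A^{-1}\|_2),\qquad\text{and}\qquad\|A^{-1}\|_2\le\frac{\kappa^2}{\|A\|_2}\ \text{ on }\mathcal C.\tag{2.2}
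$$

Every stationary point satisfies $S(\theta):=\langle\nabla l(\theta),\theta-\theta^0\rangle\le0$. Proposition 1 bounds $S$ from below.

**Proposition 1.** *Fix $\delta\in(0,1]$ and a linear space $\Theta$ of parameters with dimension $d$, which need not contain $\theta^0$. Let $\xi=d\log N+\log(1/\delta)$. With probability at least $1-\delta$, every $\theta\in\Theta$ with $V\succ0$ satisfies*

$$
S(\theta)\ge\tfrac14D(\theta)+(z+w)^\top\psi(A)(z+w)-C_0\,\xi\,\|A\|_2,\tag{2.3}
$$

*where $C_0\ge2$ is a universal constant.*

*Proof.* See Appendix A. ∎

The only negative term in (2.3) is linear in $\|A\|_2$, whereas $\psi$ grows quadratically. A bad stationary point must therefore understate the variance severely in some direction, and the residual must happen to be tiny in that same direction. What remains is to decide whether the model is flexible enough to find such a coincidence.

## 3 Statistical Guarantee

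### 3.1 Setup

In this section the covariance is diagonal, so that

$$
W=I+\sum_{k=1}^q\gamma_kK_k,
$$

where $K_1,\dots,K_q$ are arbitrary positive semidefinite matrices. We put $K_0=I$.

The restricted likelihood is the likelihood of $U^\top y$, where the columns of $U$ are an orthonormal basis for the orthogonal complement of the columns of $X$. These contrasts follow a model of the same form, with matrices $U^\top K_kU$, no fixed effects, and no larger $\kappa$. To study REML we therefore take (2.1) without fixed effects, and let $N$, $K_k$, and $\operatorname{KL}$ refer to the contrasts.

The uniqueness statement involves the leverage at the truth,

$$
h=\max\left\{\frac{\|\Delta\|_2^2}{\|\Delta\|_F^2}:\ 0\ne\Delta\in\operatorname{span}\big(V_0^{-1/2}K_kV_0^{-1/2},\ k=0,\dots,q\big)\right\}.
$$

Ratios of this kind govern the normal approximation to the score (see Ekvall and Bottai, 2025).

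### 3.2 Result

**Theorem 1.** *Consider REML with a diagonal covariance. Fix $\delta\in(0,1]$ and let*

$$
\Pi=\delta^{-6}\left(3+\frac{\log\kappa}{q}\right)^{9q}\log^3N.
$$

*For every design and every $\theta^0\in\mathcal C$, the following hold with probability at least $1-\delta$.*

1. *Every stationary point satisfies $\operatorname{KL}(\theta)\lesssim\Pi$.*
2. *If $K_0,\dots,K_q$ are linearly independent and $h\Pi\le c$, there is exactly one stationary point. It is the global minimizer of $l$ on $\mathcal C$ and satisfies $\operatorname{KL}(\theta)\lesssim q\log N+\log(1/\delta)$.*

*Proof.* See Appendix B. ∎

The first part asks nothing of the cluster sizes, the influence of individual observations, or the collinearity of the predictors. The parameters need not be identifiable, and the truth may lie on the boundary. When $\kappa$ is polynomial in $N$ and $\delta$ is fixed, the bound is a power of $\log N$ for fixed $q$, and it is $N^{o(1)}$ whenever $q=o(\log N)$.

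The second part draws a global conclusion from a condition at the single point $\theta^0$. Suppose the true variances $\tau_0=\sigma_0^2$ and $\tau_k=\sigma_0^2\gamma_k^0$ are positive. The matrices $P_k=\tau_kV_0^{-1/2}K_kV_0^{-1/2}$ are positive semidefinite and sum to $I$, so $\|\sum_kb_kP_k\|_2\le\|b\|_2$. Moreover, $\|\sum_kb_kP_k\|_F^2=2b^\top\mathcal Ib$, where $\mathcal I$ is the Fisher information for the log variances. Thus $h\le1/\{2\lambda_{\min}(\mathcal I)\}$. For fixed $q$ and polynomial $\kappa$, the restricted likelihood is therefore unimodal with high probability as soon as this information exceeds a power of $\log N$.

The diagonal structure enters through a counting argument. Rounding each $\gamma_k$ to a geometric grid changes $W$ by a bounded factor in every direction simultaneously. The model thus contains only about $(\log\kappa)^q$ essentially different covariance shapes, which gives it few chances to find the coincidence described after Proposition 1. An unrestricted $\Gamma$ can instead rotate continuously until it finds one.

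### 3.3 Sharpness

Theorem 2 relaxes each hypothesis of Theorem 1 in turn.

**Theorem 2.** *In each case below there is a clustered design, with $\bar\gamma=N$ and $\kappa$ polynomial in $N$, for which the stated conclusion holds.*

1. *(Many components.) Let $s\ge1$, $J\ge2$, $n=J^s$, and $N\ge(3s+1)n$. The covariance is diagonal with $q=sJ+1$, there are no fixed effects, and one random effect is active. With probability tending to one as $n\to\infty$, $l$ has a local minimizer that omits this effect, includes $s$ inactive ones, and has $\operatorname{KL}\ge csn$.*
2. *(Unrestricted covariance.) There are no fixed effects and $\Gamma$ is an unrestricted $2\times2$ matrix. With probability tending to one along a sequence $N\to\infty$, $l$ has a local minimizer with $\operatorname{KL}\ge cN$.*
3. *(Ordinary likelihood.) There is one fixed effect and $q=1$. Along a sequence $N\to\infty$, $l$ almost surely has a local minimizer with $\operatorname{KL}\ge cN$.*

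*Proof.* See Appendix C. ∎

With $J=2$ and $N=(3s+1)2^s$, the first case gives divergence of order $N$ from $q\le2\log_2N$ components. Taking $s$ to be a smaller multiple of $\log N$ gives divergence at least a fixed power of $N$. Together with Theorem 1, applied with $\delta=1/\log N$, this locates the threshold. *Over designs with polynomial $\kappa$, all REML stationary points are guaranteed to have divergence $N^{o(1)}$ with probability tending to one if and only if $q=o(\log N)$.*

In all three examples the stated divergence is incurred on ordinary observations whose variances are easy to estimate. The influential observations serve to hold the optimizer in place.

## 4 Adjusted Likelihood

The minimizers in Theorem 2 have a singular or nearly singular $\Gamma$. Chung et al. (2013, 2015) proposed log determinant penalties, with a small constant weight, to keep variance estimates off this boundary. We show that the same penalty with a larger weight controls every stationary point. Let $\Psi=\operatorname{bdiag}(\sigma^2,\sigma^2\Gamma)$ and define, for $\Gamma\succ0$,

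$$
l_\mu(\theta)=l(\theta)-\mu\log\det\Psi.
$$

Profiling out $\sigma^2$ gives, up to a constant,

$$
\log\det W+\{N-\mu(q+1)\}\log\{(y-X\beta)^\top W^{-1}(y-X\beta)\}-\mu\log\det\Gamma.\tag{4.1}
$$

Stationary points of $l_\mu$ are defined as before. One exists whenever $N>\mu(q+1)$ and $y$ is outside the column space of $X$, since (4.1) then attains its minimum.

**Theorem 3.** *Consider any model (2.1) with $d$ free parameters, and fix $\delta\in(0,1]$. Suppose that*

$$
C_0\{d\log N+\log(1/\delta)\}\le\mu<\frac{N}{20(q+1)}.
$$

*Then, with probability at least $1-\delta$, every stationary point of $l_\mu$ satisfies*

$$
\operatorname{KL}(\theta)\lesssim\mu q\log(e\kappa).
$$

*Conversely, for every $d\ge3$ and $0\le\mu\le d-3$, there are designs with $q=1$, arbitrarily large $N$, and polynomial $\kappa$ on which $l_\mu$ almost surely has a local minimizer with $\operatorname{KL}\ge cN$.*

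*Proof.* See Appendix D. ∎

Theorem 3 covers the ordinary likelihood and unrestricted covariances, and it replaces exponential dependence on the number of parameters by polynomial dependence. For diagonal models, the number of components that can be handled rises from order $\log N$ to nearly $\sqrt N$. The converse shows that the required weight is correct up to the factor $\log N$.

## 5 Subset Selection

### 5.1 Selected Models

We now return to model (1.1) with $p$ candidate predictors, where $p$ may exceed $N$. Here $x_k$ denotes column $k$ of $X$, and $K_k=\operatorname{bdiag}(x_{ik}x_{ik}^\top)$. At most $s$ predictors are active in the true model.

Apply Theorem 3 to each set of at most $s$ predictors that contains the active ones, with $\delta$ replaced by $\delta/(p+1)^s$. A weight $\mu$ of order $s\log(pN)+\log(1/\delta)$ works for all these sets simultaneously, provided $\mu<N/\{20(s+1)\}$. Every stationary point on every such set then has $\operatorname{KL}\lesssim\mu s\log(e\kappa)$, however the set was chosen from the data. Under the hierarchy of Thompson et al. (2025), it is enough for the set to contain the nonzero fixed effects.

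### 5.2 Coordinate Descent

Proposition 1 also applies to the unadjusted $\ell_0$ objective at points that omit active predictors. No box is needed here. Let $l(\beta,\gamma)$ be the likelihood with $\sigma^2$ profiled out, and put $\tilde x_k=W^{-1/2}x_k$ and $\tilde K_k=W^{-1/2}K_kW^{-1/2}$. Call $(\beta,\gamma)$ *$\lambda$-stable* if the gradient vanishes in every nonzero coordinate and

$$
|\nabla_{\beta_k}l|\le\sqrt\lambda\,\|\tilde x_k\|_2/\sigma\ \text{ when }\beta_k=0,\qquad\nabla_{\gamma_k}l\ge-\sqrt\lambda\,\|\tilde K_k\|_F\ \text{ when }\gamma_k=0.
$$

In words, no omitted effect has a large score statistic.

The thresholding update in Proposition 1 of Thompson et al. (2025) has a penalty $\lambda_0$ and step constants $\bar L_k$. At any fixed point of that update, the gradient vanishes in the nonzero coordinates and the two inequalities hold with right-hand sides $\pm\sqrt{2\lambda_0\bar L_k}$. Such a point is therefore $\lambda$-stable with

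$$
\lambda=2\lambda_0\max_k\frac{\bar L_k}{\min(\|\tilde x_k\|_2^2/\sigma^2,\ \|\tilde K_k\|_F^2)}.
$$

Let $\rho(\gamma)$ be the largest number and $h(\gamma)$ the smallest number such that

$$
\Big\|\sum_{k\ge1}b_k\tilde x_k\Big\|_2^2\ge\rho(\gamma)\sum_{k\ge1}b_k^2\|\tilde x_k\|_2^2,\qquad\Big\|\sum_{k\ge0}b_k\tilde K_k\Big\|_F^2\ge\rho(\gamma)\sum_{k\ge1}b_k^2\|\tilde K_k\|_F^2,
$$

$$
\Big\|\sum_{k\ge0}b_k\tilde K_k\Big\|_2^2\le h(\gamma)\Big\|\sum_{k\ge0}b_k\tilde K_k\Big\|_F^2
$$

whenever at most $2s$ of $b_1,\dots,b_p$ are nonzero. These are a sparse eigenvalue and a leverage for the whitened design. They satisfy $\rho(\gamma)\ge\rho(0)/\|W\|_2^2$ and $h(\gamma)\le\|W\|_2^2h(0)$, where $\rho(0)$ and $h(0)$ refer to the raw design.

**Theorem 4.** *Fix $\delta\in(0,1]$. With probability at least $1-\delta$, the following holds for every $\lambda\ge0$ and every $\lambda$-stable point with at most $s$ active predictors. If*

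$$
E=s\log(pN)+\log(1/\delta)+\frac{\lambda s}{\rho(\gamma)}
$$

*satisfies $h(\gamma)E\le c$, then $\operatorname{KL}\lesssim E$.*

*Proof.* See Appendix E. ∎

When $p\ge N$, $\lambda$ is of order $\log p$, and $\rho(\gamma)$ is bounded below, the rate is $s\log p$. For comparison, Theorem 2 of Thompson et al. (2025) needs no design condition, but it concerns the global minimizer and grows at least linearly in $N$ for a fixed box. Theorem 4 does not assert that coordinate descent stays sparse. That can be checked from its output.

## 6 Concluding Remarks

This paper identifies when a local fit of an LMM is reliable regardless of the design. With REML and $o(\log N)$ independent variance components, every stationary point is accurate, and enough information makes it unique. More components, an unrestricted covariance, or the ordinary likelihood each admit inconsistent local maxima. A log determinant adjustment removes them.

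The exponents in Theorem 1 are not optimized, and we have not shown that its logarithms are necessary for fixed $q$. The bound in Theorem 3 exceeds the parametric rate by a factor of $q$ and logarithms, and its constant is not meant as a practical choice of $\mu$. All results assume a correctly specified Gaussian model, so the corresponding questions for generalized LMMs remain open.

## Appendix A Proof of Proposition 1

### A.1 Preliminary Lemma

We use two published results. First, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a fixed symmetric $F$ and $u>0$,

$$
\Pr\big[|z^\top Fz-\operatorname{tr}F|>C(\sqrt u\,\|F\|_F+u\|F\|_2)\big]\le2e^{-u}.
$$

Second, any $n'$ real polynomials of degree at most $g$ in $d$ variables realize at most $(Cgn')^d$ sign patterns in $\{-1,0,1\}^{n'}$ (Warren, 1968; Pollack and Roy, 1993). Using this count to discretize a parametric family is familiar from learning theory (Goldberg and Jerrum, 1995).

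**Lemma 1.** *Let $F(t)$, $t\in\mathbb R^d$, be symmetric $N\times N$ matrices whose entries are polynomials of degree at most $10N$. Let $\xi=d\log N+\log(1/\delta)$. With probability at least $1-\delta$, for all $t$,*

$$
|z^\top F(t)z-\operatorname{tr}F(t)|\le C\{\sqrt\xi\,\|F(t)\|_F+\xi\|F(t)\|_2\}.
$$

*Likewise, if $f(t)$ is a vector of polynomials of degree at most $5N$, then with probability at least $1-\delta$, $|f(t)^\top z|\le C\sqrt\xi\,\|f(t)\|_2$ for all $t$. Both inequalities extend to all scalar multiples of $F(t)$ and $f(t)$.*

*Proof.* By homogeneity it suffices to treat $\bar F=F/\|F\|_F$ at points where $F\ne0$. Consider the polynomials

$$
F_{jk}\qquad\text{and}\qquad F_{jk}^2-(i/N^2)^2\|F\|_F^2,\qquad j,k\le N,\quad i\le N^2.
$$

They realize at most $\exp(Cd\log N)$ sign patterns. If two points share a pattern, the entries of their normalized matrices $\bar F$ and $\bar F'$ differ by at most $N^{-2}$, so $\|\bar F-\bar F'\|_F\le1/N$.

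Choose one representative $\bar F'$ for each pattern. By Hanson–Wright and a union bound, with probability at least $1-\delta$ the claimed inequality holds for every representative and for the identity matrix. The latter gives $\|z\|_2^2\le C(N+\xi)$.

Replacing $\bar F$ by its representative changes $z^\top\bar Fz-\operatorname{tr}\bar F$ by at most

$$
(\|z\|_2^2+\sqrt N)/N\le C(1+\xi/N).
$$

Since $\|\bar F\|_2\ge N^{-1/2}$, this is at most $C(\sqrt\xi+\xi\|\bar F\|_2)$, and also $\|\bar F'\|_2\le2\|\bar F\|_2$. The first claim follows. The second is the case $F=ff^\top$. ∎

The matrix $B=A^{-1}=V_0^{-1/2}VV_0^{-1/2}$ is linear in $\theta$. If $p_1$ and $p_2$ are polynomials of degree at most three, the adjugate formula shows that $p_1(B)p_2(B)^{-1}$ is a scalar multiple of a matrix polynomial in $\theta$ of degree at most $3N$. Lemma 1 therefore applies to such functions of $A$.

### A.2 Proof of Main Result

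Differentiating $l$ in the direction $\theta-\theta^0$ gives

$$
S(\theta)=2w^\top A(z+w)+(z+w)^\top(A^2-A)(z+w)-\operatorname{tr}(A-I).
$$

Let $g(a)=3a(a-1)/(a+2)$. Then $a^2-a=g(a)+\psi(a)$ and $g(a)-(a-1)=\phi(a)$, so

$$
\begin{aligned}
S(\theta)={}&(z+w)^\top\psi(A)(z+w)+w^\top\{2A+g(A)\}w+\operatorname{tr}\phi(A)\\
&+2w^\top\{A+g(A)\}z+\{z^\top g(A)z-\operatorname{tr}g(A)\}.
\end{aligned}\tag{A.1}
$$

For $a>0$ we have $-3/2\le g(a)/a\le3$ and $g(a)^2\le\tfrac92a\,\phi(a)$. Consequently,

$$
2A+g(A)\succeq\tfrac12A,\qquad\|\{A+g(A)\}w\|_2^2\le16\|A\|_2\,w^\top Aw,
$$

$$
\|g(A)\|_2\le3\|A\|_2,\qquad\|g(A)\|_F^2\le\tfrac92\|A\|_2\operatorname{tr}\phi(A).
$$

Now $g(A)=3(I-B)\{B(I+2B)\}^{-1}$ and $A+g(A)=(4I-B)\{B(I+2B)\}^{-1}$, and $w$ is affine in $\theta$. Apply the two parts of Lemma 1, each with $\delta/2$. Uniformly in $\theta$,

$$
|2w^\top\{A+g(A)\}z|\le C\sqrt{\xi\|A\|_2\,w^\top Aw}\le\tfrac14w^\top Aw+C\xi\|A\|_2,
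$$

$$
|z^\top g(A)z-\operatorname{tr}g(A)|\le C\sqrt{\xi\|A\|_2\operatorname{tr}\phi(A)}+C\xi\|A\|_2\le\tfrac12\operatorname{tr}\phi(A)+C\xi\|A\|_2.
$$

Substitution into (A.1) proves (2.3). ∎

## Appendix B Proof of Theorem 1

### B.1 Preliminary Lemma

Put $M=(3+q^{-1}\log\kappa)^q$ and $R=e^q$, so that $2\le R\le M$. The next lemma shows that the quadratic term in (2.3) dominates the negative term, up to a fixed remainder.

**Lemma 2.** *Suppose the covariance is diagonal. Fix $\Lambda\ge1$ and $\delta\in(0,1]$, and let $\xi'=q\log N+\log(M/\delta)$. With probability at least $1-\delta$, every $\theta\in\mathcal C$ satisfies*

$$
z^\top\psi(A)z\ge\Lambda\|A\|_2-C\Lambda^2\xi'M^7\delta^{-4}.
$$

*Proof.* **Rounding.** Components with $K_k=0$ can be ignored. For the others, define $\gamma_k^*$ by rounding $\gamma_k\|K_k\|_2$ up to the nearest number $R^j/q$ with $j\in\{0,1,\dots\}$. Since $\gamma_k\|K_k\|_2\le\kappa$, each $\gamma_k^*$ takes at most $2+q^{-1}\log(q\kappa)\le3+q^{-1}\log\kappa$ values. Thus $W^*=I+\sum_k\gamma_k^*K_k$ takes at most $M$ values.

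The components with $j=0$ contribute at most $I$ in total, and the others grow by a factor of at most $R$. Hence $W\preceq W^*\preceq RW$. With $A^*=\sigma^{-2}V_0^{1/2}(W^*)^{-1}V_0^{1/2}$, this gives

$$
A^*\preceq A\preceq RA^*.\tag{B.1}
$$

For each $W^*$, fix orthonormal eigenvectors $v_1,\dots,v_N$ of $A^*$ in decreasing order of eigenvalue. They do not depend on $\sigma^2$. Let $Q_j$ project onto the first $j$ of them.

**An auxiliary matrix.** Set $\epsilon=\delta/(2M)$, $r=4\Lambda R/\epsilon^2$, and $G=\psi(A)(A+rI)^{-1}$. For $a>0$,

$$
0\le a-\frac{\psi(a)}{a+r}=\frac{a\{(r+4)a+2r-1\}}{(a+2)(a+r)}\le r+4\le2r.
$$

Therefore

$$
0\preceq G\preceq A,\qquad G\succeq A-2rI,\qquad\psi(A)\succeq rG.\tag{B.2}
$$

**Two events.** The first is a small-ball event, in the spirit of Mendelson (2015). A standard normal variable lies in $(-\epsilon,\epsilon)$ with probability at most $\epsilon$. So, with probability at least $1-\delta/2$,

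$$
|v_1^\top z|\ge\epsilon\quad\text{for every }W^*.\tag{B.3}
$$

For the second, fix $W^*$ and $j$. The vectors $Q_jz$ and $(I-Q_j)z$ are independent, and

$$
G=(I-B)^2\{B(I+2B)(I+rB)\}^{-1}.
$$

Conditionally on $Q_jz$, we may thus apply Lemma 1 to the vectors $(I-Q_j)GQ_jz$, indexed by the $q+1$ variance parameters. Take failure probability $\delta/(2MN)$ and a union bound. With probability at least $1-\delta/2$, for all $W^*$, $j$, and $\theta$,

$$
|z^\top(I-Q_j)GQ_jz|\le C\sqrt{\xi'}\,\|(I-Q_j)GQ_jz\|_2.\tag{B.4}
$$

**The lower bound.** Assume (B.3) and (B.4), and fix $\theta$. We show that

$$
z^\top\psi(A)z\ge\Lambda\|A\|_2-C\xi'Rr^2.\tag{B.5}
$$

If $\|A^*\|_2<4r$, then $\Lambda\|A\|_2\le4\Lambda Rr\le Rr^2$, and (B.5) holds because $\psi(A)\succeq0$.

Otherwise, let $Q=Q_j$ project onto the eigenvectors of $A^*$ with eigenvalue at least $4r$, and put $\alpha^2=z^\top QGQz$. By (B.1)–(B.3),

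$$
\alpha^2\ge z^\top Q(A^*-2rI)Qz\ge\tfrac12z^\top QA^*Qz\ge\tfrac12\epsilon^2\|A^*\|_2\ge\frac{\epsilon^2\|A\|_2}{2R}.
$$

Since $G\preceq RA^*$, we also have $\|(I-Q)G^{1/2}\|_2^2\le4Rr$. Hence $\|(I-Q)GQz\|_2\le2\alpha\sqrt{Rr}$. The Cauchy–Schwarz inequality and (B.4) now give

$$
\alpha\sqrt{z^\top Gz}\ge z^\top GQz\ge\alpha^2-C\alpha\sqrt{\xi'Rr}.
$$

It follows that $z^\top Gz\ge\alpha^2/2-C\xi'Rr$. Multiplying by $r$ and using (B.2) yields (B.5), because $r\epsilon^2/(4R)=\Lambda$. Finally,

$$
Rr^2=16\Lambda^2R^3\epsilon^{-4}\le C\Lambda^2M^7\delta^{-4}.\qquad∎
$$

### B.2 Proof of Main Results

We use four events, each with failure probability at most $\delta/4$. There are no fixed effects, so $w=0$ and $d=q+1$. Let $\xi=(q+1)\log N+\log(4/\delta)$.

**Divergence of Stationary Points.** Apply Proposition 1, and Lemma 2 with $\Lambda=C_0\xi$. At any stationary point,

$$
0\ge S(\theta)\ge\tfrac14D(\theta)-C\xi^2\xi'M^7\delta^{-4}.
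$$

Because $q\le\log M$, both $\xi$ and $\xi'$ are at most $C\log N\log M\log(e/\delta)$. Thus $\xi^2\xi'\le CM\delta^{-1}\log^3N$, and

$$
D(\theta)\le CM^8\delta^{-5}\log^3N.\tag{B.6}
$$

Since $\mathcal C$ is a cone, stationarity also gives $0=\langle\nabla l(\theta),\theta\rangle=N-z^\top Az$. Our third event is $\|z\|_2^2\le4N/\delta$, whose probability is controlled by Markov's inequality. On it, $\|A\|_2\ge\delta/4$. Bernoulli's inequality gives $\log\kappa\le M$, so (2.2) yields

$$
\operatorname{KL}(\theta)\lesssim D(\theta)\log(e+4\kappa^2/\delta)\lesssim D(\theta)M/\delta\lesssim\Pi.
$$

**Uniqueness.** At a stationary point, let $\Delta=A^{-1}-I$ and $\tau=\|\Delta\|_2$. The matrix $\Delta$ lies in the span that defines $h$. Each of its eigenvalues $t$ contributes

$$
\phi\Big(\frac1{1+t}\Big)=\frac{2t^2}{(1+t)(3+2t)}\ge\frac{2t^2}{3(1+\tau)^2}
$$

to $D(\theta)$. By (B.6),

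$$
\frac{\tau^2}{(1+\tau)^2}\le\frac{h\|\Delta\|_F^2}{(1+\tau)^2}\le\tfrac32hD(\theta)\lesssim h\Pi.
$$

For small enough $c$, every stationary point therefore lies in the convex set $\mathcal N=\{\theta\in\mathcal C:\|A^{-1}-I\|_2\le1/10\}$.

Take a nonzero direction in the parameter space. Let $\dot B\ne0$ be the corresponding change in $B$, and put $H=A^{1/2}\dot BA^{1/2}$. The second derivative of $l$ in this direction is

$$
2z^\top Fz-\|H\|_F^2,\qquad F=A\dot BA\dot BA=A^{1/2}H^2A^{1/2}.
$$

On $\mathcal N$, the definition of $h$ applied to $\dot B$ gives

$$
\operatorname{tr}F\ge\|H\|_F^2/1.1,\qquad\|F\|_2\le Ch\|H\|_F^2,\qquad\|F\|_F\le C\sqrt h\,\|H\|_F^2.
$$

The matrix $F$ is a scalar multiple of a polynomial of degree at most $3N$ in the $2(q+1)$ coordinates of the point and the direction. Lemma 1 supplies our fourth event, on which the second derivative is at least

$$
\big(2/1.1-1-C\sqrt{h\xi}-Ch\xi\big)\|H\|_F^2.
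$$

This is positive because $\xi\lesssim\Pi$. So $l$ is strictly convex on $\mathcal N$ and has at most one stationary point.

A global minimizer exists, since $\gamma$ ranges over a compact set and $y\ne0$ almost surely. It must be that point. There $\|A\|_2\le2$ and $\|A^{-1}\|_2\le2$, so (2.3) and (2.2) give $\operatorname{KL}(\theta)\lesssim\xi$. ∎

## Appendix C Proof of Theorem 2

Throughout, the true noise variance is one.

**Many Components.** All clusters are singletons. Observation $i$ then has variance $v_i=\sigma^2+\sum_k\tau_kx_{ik}^2$, where $\tau_k=\sigma^2\gamma_k$, and

$$
\frac{\partial l}{\partial\tau_k}=\sum_ix_{ik}^2\Big(\frac1{v_i}-\frac{y_i^2}{v_i^2}\Big).\tag{C.1}
$$

The derivative in $\sigma^2$ is the same with $x_{ik}=1$. There is one active predictor $\star$, with $\gamma_\star^0=1$. The inactive predictors are labeled $(j,b)$ for $j\le s$ and $b\le J$.

Let $L=n^{3/4}$. The observations are of three types, and predictor values not listed are zero.

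- For each $\omega\in\{1,\dots,J\}^s$ there is one observation. Predictor $\star$ equals $L$ there, and predictor $(j,b)$ equals $L$ if $\omega_j\ne b$.
- For each $j\le s$ there is a group $G_j$ of $n$ observations, on which $\star$ and all predictors $(j,\cdot)$ equal $L$.
- The background consists of $sn$ observations on which $\star$ equals one, and at least $sn$ on which all predictors vanish.

This design has $\kappa\le N^4$. With probability tending to one, the following statements hold.

- Some $\omega^*$ has $y_{\omega^*}^2\le1/4$. Indeed, there are $n$ independent trials, each with success probability of order $n^{-3/4}$.
- The mean of $y_i^2$ on each $G_j$ is at least $L^2/2$, and $y_i^2\le nL^2$ outside the background.
- The mean squares on the two background groups are within $0.1$ of $2$ and $1$.

Minimize $l$ over $\sigma^2\in[1/2,2]$ and the $s$ variances $\tau_j:=\tau_{(j,\omega_j^*)}\ge0$, holding all other variances at zero. The minimum is attained. Let $I_j$ be the set of observations on which predictor $(j,\omega_j^*)$ is nonzero. Then $|I_j|\le2n$, and these sets cover everything except $\omega^*$ and the background.

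On $I_j$ we have $v_i\ge\bar v_j:=\sigma^2+L^2\tau_j$, with equality on $G_j$. The derivative (C.1) in $\tau_j$ is nonnegative at the minimizer, so

$$
\frac{nL^2}{2\bar v_j^2}\le\sum_{i\in I_j}\frac{y_i^2}{v_i^2}\le\sum_{i\in I_j}\frac1{v_i}\le\frac{2n}{\bar v_j}.
$$

Hence $\bar v_j\ge L^2/4$, and both sums are at most $8n/L^2$. For large $n$ this forces $\tau_j>0$. The derivative then vanishes, so $v_i\le y_i^2$ for some $i\in I_j$. Thus $\tau_j\le n$, and the upper bound $\bar\gamma=N$ is inactive.

In the derivative with respect to $\sigma^2$, the observations outside the background contribute $O(1)$. The background has at least $2n$ observations and mean square in $[0.9,1.6]$. The derivative is therefore negative if $\sigma^2=1/2$ and positive if $\sigma^2=2$, so the minimizing $\sigma^2$ is interior.

Every predictor whose variance was held at zero equals $L$ at $\omega^*$, where the fitted variance is $\sigma^2$. Its derivative (C.1) is at least

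$$
L^2/4-8sn-9sn.
$$

The three terms come from $\omega^*$, the sets $I_j$, and the background. The sum is positive for large $n$, since $s\le\log_2n$. By continuity these derivatives stay positive nearby, so the point is a local minimizer on $\mathcal C$.

This point assigns a common variance to two groups of at least $sn$ observations whose true variances are $1$ and $2$. Hence $\operatorname{KL}\ge csn$.

**Unrestricted Covariance.** Let $\Gamma^0=I_2$ and $L=n^3$. The first cluster has two observations and $X_1=LI_2$. There are also four groups of $n$ singleton clusters, with predictor vectors $0$, $e_1$, $e_2$, and $(e_1+e_2)/\sqrt2$. Thus $N=4n+2$. With probability tending to one, the mean square of each group lies in $[1/2,3]$ and $n^{-1/2}\le\|y_1\|_2^2/L^2\le n$.

Let $u=y_1/\|y_1\|_2$ and let $v$ be a unit vector orthogonal to $u$. We minimize $l$ over the region

$$
\mathcal R=\{\sigma^2>0,\ \Gamma\succeq0,\ v^\top\Gamma v\le L^{-2}\}.
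$$

The point $\sigma^2=1$, $\Gamma=uu^\top$ lies in $\mathcal R$ and has $l\le Cn$. The first cluster always contributes at least $2\log\sigma^2$. A group with fitted variance $\nu$ contributes at least $n\{\log\nu+1/(2\nu)\}$. So on the set where $l\le Cn$, all four fitted variances lie between two positive constants. The minimum over $\mathcal R$ is therefore attained, with $c\le\sigma^2\le C$ and $\|\Gamma\|_2\le C$.

Suppose that $v^\top\Gamma v=L^{-2}$ at the minimizer. In the basis $(u,v)$, write it as $\Gamma_1$, where

$$
\Gamma_t=\begin{pmatrix}\alpha&tb\\tb&t^2L^{-2}\end{pmatrix}.
$$

These matrices stay in $\mathcal R$ for $t\in[0,1]$. Up to a term free of $t$, the first cluster contributes

$$
\log(1+t^2)+\log\zeta_t+\frac{\|y_1\|_2^2}{\sigma^2\zeta_t},\qquad\zeta_t=1+L^2\alpha-\frac{t^2L^4b^2}{1+t^2}.
$$

Positive semidefiniteness gives $L^4b^2\le L^2\alpha$. Hence $\chi:=-\dot\zeta_1/\zeta_1=L^4b^2/(2\zeta_1)$ lies in $[0,1]$. The derivative of this contribution at $t=1$ is

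$$
1-\chi+\chi\frac{\|y_1\|_2^2}{\sigma^2\zeta_1}\ge\min\Big(1,\frac{\|y_1\|_2^2}{CL^2}\Big)\ge cn^{-1/2}.
$$

A singleton with predictor $x$ has $W_i=1+x^\top\Gamma_tx$. At $t=1$,

$$
|\dot W_i|\le2|v^\top\Gamma x|\le2L^{-1}\sqrt{x^\top\Gamma x}\le W_i/L.
$$

Optimality of $\sigma^2$ gives $y^\top V^{-1}y=N$, so the singletons contribute at least $-2N/L$ to the derivative. The total derivative is positive for large $n$, which contradicts minimality.

Thus $v^\top\Gamma v<L^{-2}$, and the point is a local minimizer on $\mathcal C$. The four group variances determine $(\sigma^2,\Gamma)$ continuously, and $\|\Gamma-I_2\|_2\ge1/2$. At least one of them therefore differs from its true value by a fixed amount, and $\operatorname{KL}\ge cn$.

**Ordinary Likelihood.** We treat $l_\mu$ with $p$ fixed effects and $0\le\mu\le p-1$. The present claim is the case $p=1$, $\mu=0$.

Take $N=p+2n$ singleton clusters, with $n\ge p$. The columns of $X$ are the indicators of the first $p$ observations. One random effect, with $\gamma^0=1$, has a predictor equal to $L=4\sqrt{Np}$ on those observations, one on the next $n$, and zero on the rest. Let $T_1$ and $T_0$ be the sums of squares on the last two groups.

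The fixed effects fit the first $p$ observations exactly, so (4.1) reduces to

$$
f(\gamma)=p\log(1+L^2\gamma)+n\log(1+\gamma)+(N-2\mu)\log\Big(T_0+\frac{T_1}{1+\gamma}\Big)-\mu\log\gamma.
$$

At $\gamma=1/(4N)$,

$$
\gamma f'(\gamma)\ge p\,\frac{4p}{1+4p}-N\gamma-\mu\ge p-\tfrac12-\mu>0.
$$

The minimum of $f$ on $[0,1/(4N)]$ is therefore attained to the left of the right endpoint, and it gives a local minimizer of $l_\mu$. The ratio of the two fitted group variances is below $1+1/(4N)$, whereas the true ratio is $2$. Hence $\operatorname{KL}\ge cN$. ∎

## Appendix D Proof of Theorem 3

Work on the event of Proposition 1. Let $\theta$ be stationary for $l_\mu$, and put $t=\operatorname{tr}(\Psi^{-1}\Psi^0)$. Taking $\theta'=\theta^0$ in the definition of stationarity gives

$$
S(\theta)\le\mu\operatorname{tr}\{\Psi^{-1}(\Psi-\Psi^0)\}=\mu(q+1)-\mu t.
$$

We have $\Psi^0\preceq t\Psi$. The map from $\Psi$ to $V$ is linear and preserves the semidefinite order, so $V_0\preceq tV$ and $\|A\|_2\le t$. Since $\psi(A)\succeq0$ and $\mu\ge C_0\xi$, inequality (2.3) gives $S(\theta)\ge D(\theta)/4-\mu t$. Combining the two bounds,

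$$
D(\theta)\le4\mu(q+1)<N/5.
$$

If $\|A\|_2\le1/2$, then $D(\theta)\ge N/5$. Hence $\|A\|_2>1/2$, and (2.2) proves the bound.

The converse is the last construction in Appendix C, which has $d=p+2$. ∎

## Appendix E Proof of Theorem 4

The parameters supported on a given set of $s$ predictors form a linear space of dimension $2s+1$. By a union bound over these sets, (2.3) holds at all points with at most $s$ active predictors, with $\xi\lesssim s\log(pN)+\log(1/\delta)$.

Fix a $\lambda$-stable point and let $t=\sigma_0^2/\sigma^2$. Moving in the direction $\theta-\theta^0$ changes $\gamma_k$ at rate $t(\gamma_k-\gamma_k^0)$. The derivative in $\sigma^2$ at fixed $\gamma$ vanishes by profiling. Therefore

$$
\begin{aligned}
S(\theta)&=\sum_k(\beta_k-\beta_k^0)\nabla_{\beta_k}l+t\sum_k(\gamma_k-\gamma_k^0)\nabla_{\gamma_k}l\\
&\le\sqrt\lambda\Big(\sum_{k:\beta_k=0}|\beta_k^0|\,\|\tilde x_k\|_2/\sigma+\sum_{k:\gamma_k=0}t\gamma_k^0\|\tilde K_k\|_F\Big).
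\end{aligned}
$$

Each of the last two sums has at most $s$ nonzero terms. Moreover,

$$
w^\top Aw=\sigma^{-2}\Big\|\sum_k(\beta_k^0-\beta_k)\tilde x_k\Big\|_2^2,
$$

and $A-I$ has the same eigenvalues as

$$
V^{-1/2}V_0V^{-1/2}-I=(t-1)\tilde K_0+\sum_{k\ge1}(t\gamma_k^0-\gamma_k)\tilde K_k.\tag{E.1}
$$

Both expressions involve at most $2s$ predictors.

Let $b=\|A\|_2+2$. The definition of $\phi$ gives $\|A-I\|_F^2\le bD(\theta)$. By the Cauchy–Schwarz inequality and the definition of $\rho(\gamma)$,

$$
S(\theta)\le\sqrt{\lambda s/\rho(\gamma)}\,\big(\sqrt{w^\top Aw}+\|A-I\|_F\big)\le2\sqrt{\lambda sbD(\theta)/\rho(\gamma)}.
$$

Together with (2.3), this implies $D(\theta)\le CbE$.

Applying the definition of $h(\gamma)$ to (E.1), we obtain

$$
\|A-I\|_2^2\le h(\gamma)\,bD(\theta)\le Cb^2h(\gamma)E\le b^2/64
$$

for small enough $c$. Since $b\le3+\|A-I\|_2$, it follows that $\|A-I\|_2\le3/7$. Thus $b\le4$ and $\|A^{-1}\|_2\le2$, and (2.2) gives $\operatorname{KL}\lesssim E$. ∎

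## References

Chung, Y., Gelman, A., Rabe-Hesketh, S., Liu, J. and Dorie, V. (2015). Weakly informative prior for point estimation of covariance matrices in hierarchical models. *Journal of Educational and Behavioral Statistics* 40, 136–157.

Chung, Y., Rabe-Hesketh, S., Dorie, V., Gelman, A. and Liu, J. (2013). A nondegenerate penalized likelihood estimator for variance parameters in multilevel models. *Psychometrika* 78, 685–709.

Cressie, N. and Lahiri, S. N. (1993). The asymptotic distribution of REML estimators. *Journal of Multivariate Analysis* 45, 217–233.

Ekvall, K. O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

Gross, E., Drton, M. and Petrović, S. (2012). Maximum likelihood degree of variance component models. *Electronic Journal of Statistics* 6, 993–1016.

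Hartley, H. O. and Rao, J. N. K. (1967). Maximum-likelihood estimation for the mixed analysis of variance model. *Biometrika* 54, 93–108.

Henn, L. and Hodges, J. S. (2014). Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. *International Statistical Review* 82, 90–105.

Jiang, J. (1996). REML estimation: Asymptotic behavior and related topics. *Annals of Statistics* 24, 255–286.

Jiang, J. (1997). Wald consistency and the method of sieves in REML estimation. *Annals of Statistics* 25, 1781–1803.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* 16, 559–616.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46, 2747–2774.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM* 62, article 21.

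Miller, J. J. (1977). Asymptotic properties of maximum likelihood estimates in the mixed model of the analysis of variance. *Annals of Statistics* 5, 746–762.

Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika* 58, 545–554.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I* 316, 573–577.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, paper 82.

Thompson, R., Wand, M. P. and Wang, J. J. J. (2025). Scalable subset selection in linear mixed models. arXiv preprint.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.

Zhou, H., Hu, L., Zhou, J. and Lange, K. (2019). MM algorithms for variance components models. *Journal of Computational and Graphical Statistics* 28, 350–361.

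Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society: Series B* 79, 1269–1292.
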